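# The worst-case gap of Boolean relaxation hierarchies for sparse learning

Claude

*Autonomous unpublished manuscript*

**Abstract** Pilanci, Wainwright and El Ghaoui recast cardinality-constrained learning as a Boolean program, and asked how quickly the standard hierarchies improve on its first relaxation. We answer this question for worst-case data. Consider least squares with at most $k$ features, columns of norm at most one, and ridge parameter $\rho$. The largest possible ratio between the optimum and the level-$r$ bound is
$$\frac1\rho\Big(\frac{k-r}{k+r}+o(1)\Big)$$
as $k\to\infty$ and $\rho\to0$, uniformly in $r$. The same law holds for the Sherali–Adams hierarchy and for the Lasserre hierarchy strengthened by all Sherali–Adams products. The upper bound comes from a sequential rounding procedure that applies to general smooth losses. The lower bound is unconditional. It uses designs in which every small set of columns behaves like a random coloring of a chordal graph.

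**Keywords** Sparsity · Convex relaxation · Sherali–Adams hierarchy · Lasserre hierarchy · Randomized rounding

**Mathematics Subject Classification** 90C09 · 90C22 · 68W25

## 1 Introduction

Fitting a model with few features is a basic task in statistics and machine learning. Exact solution is intractable in general, so it is valuable to have a lower bound on the optimum against which a candidate can be judged. Pilanci, Wainwright and El Ghaoui [18] obtained such a bound by writing the ridge-regularized problem as a Boolean program and relaxing each variable to an interval. A principal attraction of their formulation is that it opens the problem to the Sherali–Adams [20] and Lasserre [16] hierarchies. They analyzed the first relaxation, and closed by asking how fast the higher levels approach the true optimum.

Much has since been learned about the first relaxation and its neighbors. It coincides with the perspective relaxation [9,23], its gap is controlled for low-rank designs [2], and rounding algorithms with guarantees are available [23,24]. Stronger semidefinite relaxations have been developed [3,6,9]. On the negative side, there are conditional lower bounds for polynomial-time methods [17,25]. General convergence rates on the hypercube [21] measure the level against the dimension rather than the sparsity. To our knowledge, no earlier result determines the gap as a function of the level.

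Our main contribution is to determine this function. Under weak regularization, level $r$ multiplies the worst-case gap of the first relaxation by $(k-r)/(k+r)$. Thus $o(k)$ levels leave the gap asymptotically unchanged, and halving it takes $k/3$ levels. Semidefinite constraints do not improve the rate. This contrasts with the knapsack problem, where the two hierarchies behave very differently [15].

The upper bound combines conditioning, as in [4], with an ordered estimator from survey sampling [19]. Most of the work goes into the lower bound. A pseudo-solution of level $r$ forces certain correlations among the columns, and our rounding procedure exploits them. To match its constant, we need a finite design in which no $k$ columns have more useful correlations than these.

Section 2 defines the hierarchies and states the main theorem. Section 3 analyzes the rounding procedure, and Sect. 4 constructs the hard designs. Section 5 discusses what remains open. The lemmas are proved in the Appendix.

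## 2 Hierarchies for sparse learning

Let $X\in\mathbb R^{n\times d}$ have rows $x_i^T$ and columns $X_j$ with $\|X_j\|_2\le1$, and let $d\ge k$. Define
$$\mathcal L(w):=\sum_{i=1}^n f(\langle x_i,w\rangle;y_i),\qquad F(w):=\mathcal L(w)+\frac\rho2\|w\|_2^2,\qquad P^*(s):=\min_{\|w\|_0\le s}F(w).$$
The problem of interest is $P^*:=P^*(k)$. We assume that $f(\cdot\,;y)$ is convex and nonnegative, with a 1-Lipschitz derivative. This covers the logistic loss and the least-squares loss $f(t;y)=\frac12(t-y)^2$.

Consider the closed convex set
$$\mathcal C:=\Big\{(u,w,z,\theta)\;\Big|\;u\in[0,1]^d,\ \textstyle\sum_ju_j=k,\ z\ge0,\ w_j^2\le u_jz_j,\ \mathcal L(w)\le\theta\Big\}.$$
Minimizing $\theta+\frac\rho2\sum_jz_j$ over the points with Boolean $u$ gives $P^*$. Minimizing over all of $\mathcal C$ gives the interval relaxation of [18] in its perspective form [9,23].

Throughout, we identify $u_j^2$ with $u_j$ and write $u_S:=\prod_{j\in S}u_j$. A *factor* is a product $\chi$ of terms $u_j$ and $1-u_j$.

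*Example 1 (Sherali–Adams)* A level-$r$ solution is a linear functional $\tilde{\mathbb E}$ on the span of the products $u_Sg$, where $|S|\le r$ and $g$ is affine in $(u,w,z,\theta)$. It must satisfy $\tilde{\mathbb E}[1]=1$ and
$$\tilde{\mathbb E}[\chi g]\ge0\quad\text{whenever }\deg\chi\le r\text{ and }g\ge0\text{ on }\mathcal C,\tag{1a}$$
$$\tilde{\mathbb E}\big[u_S\big(\textstyle\sum_ju_j-k\big)g\big]=0\ \text{ and }\ \tilde{\mathbb E}[u_S(1-u_j)z_j]=0\quad\text{whenever }|S|<r.\tag{1b}$$
Its value is $\tilde{\mathbb E}[\theta+\frac\rho2\sum_jz_j]$, and $P_r^{\rm SA}$ is the infimum of the values. Level 0 is the interval relaxation.

*Example 2 (Lasserre with products)* For least squares, a level-$r$ solution is a linear functional on polynomials in $(u,w)$ of degree at most $r+2$. It satisfies $\tilde{\mathbb E}[1]=1$, it vanishes on multiples of $\sum_ju_j-k$ and of $(1-u_j)w_j$, and
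$$\tilde{\mathbb E}[\chi q^2]\ge0\quad\text{whenever }\deg\chi+2\deg q\le r+2.\tag{2}$$
We write $P_r^{\rm Las}$ for the infimum of $\tilde{\mathbb E}[F(w)]$.

Substituting $z_j=w_j^2$ and $\theta=\mathcal L(w)$ turns a solution of the second kind into one of the first. Indeed, Cauchy–Schwarz places $\tilde{\mathbb E}[\chi\cdot(u,w,z,\theta)]/\tilde{\mathbb E}[\chi]$ in $\mathcal C$. If $\tilde{\mathbb E}[\chi]=0$, one first adds to $\tilde{\mathbb E}[\chi\,\cdot\,]$ a small multiple of evaluation at a feasible point. Hence $P_r^{\rm SA}\le P_r^{\rm Las}\le P^*$.

### 2.1 The gap at each level

Let $\Gamma_r^{\rm SA}(k,\rho)$ be the supremum of $P^*/P_r^{\rm SA}$ over all least-squares instances with $y\ne0$, in all dimensions. Define $\Gamma_r^{\rm Las}(k,\rho)$ in the same way.

**Theorem 1** (Worst-case gap) *For all $\rho>0$ and $0\le r\le k-3$,*
$$\Gamma_r^{\rm SA}(k,\rho)\le\min\Big\{5+\frac{k-r+1}{(k+r)\rho},\ \ 1+\frac{k-r}{k\rho}\Big\},\tag{3a}$$
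$$\Gamma_r^{\rm Las}(k,\rho)\ge1+\Big(1-2\sqrt{\tfrac{1+\rho}{k}}\Big)\frac{k-r-2}{(k+r)\rho}.\tag{3b}$$

Since $\Gamma_r^{\rm Las}\le\Gamma_r^{\rm SA}$, both bounds hold for every relaxation lying between the two. The proofs also determine the effect of allowing $s\ge k$ features.

**Corollary 1** *Let $k\to\infty$ and $\rho\to0$, with $r/k\to\beta\in[0,1)$ and $s/k\to\sigma\in[1,\infty)$. For either hierarchy,*
$$\rho\,\sup_{X,y}\frac{P^*(s)}{P_r}\ \longrightarrow\ \frac{(1-\beta)^2}{\sigma-\beta^2}.$$
*In particular, $\rho\,\Gamma_r(k,\rho)\to(1-\beta)/(1+\beta)$.*

Small $\rho$ is the natural regime. For instance, the choice made for Gaussian designs in [18, Theorem 2] becomes $\rho\approx n^{-1/2}$ once the columns are normalized.

## 3 Analysis of sequential rounding

Fix a level-$r$ Sherali–Adams solution with $r<k$, and a budget $s\ge k$. Start from $A_0=\emptyset$. At step $t=0,\dots,s-1$, put $m_t:=k-|A_t|$ and
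$$(u^t,w^t,z^t,\theta^t):=\tilde{\mathbb E}[u_{A_t}\cdot(u,w,z,\theta)]\big/\tilde{\mathbb E}[u_{A_t}]\in\mathcal C.$$
Draw an index $j\notin A_t$ with probability $u_j^t/m_t$, and set
$$Y_t:=\sum_{i\in A_t}w_i^te_i+m_t\frac{w_j^t}{u_j^t}e_j.$$
Let $A_{t+1}=A_t\cup\{j\}$ if $t<r$, and $A_{t+1}=A_t$ otherwise. The output is
$$\tilde w:=\sum_{t=0}^{s-1}\lambda_tY_t,\qquad\lambda_t:=\frac{m_t^{-2}}{\Lambda_s},\qquad\Lambda_s:=\sum_{t=0}^{s-1}\big(k-\min\{t,r\}\big)^{-2}.$$
It is supported on the indices drawn, so it is $s$-sparse.

**Theorem 2** *If the solution has value $P$, then*
$$\mathbb E[F(\tilde w)]\le\Big(5+\frac1{k\Lambda_s\rho}\Big)P.\tag{4a}$$
*A variant of the procedure returns a $k$-sparse vector with*
$$\mathbb E[F(\tilde w)]\le\Big(1+\frac{k-r}{k\rho}\Big)P.\tag{4b}$$

Comparison with an integral gives $\Lambda_k\ge\frac1{k-r+1}-\frac1{k+1}+\frac1{k-r}$, whence $k\Lambda_k\ge\frac{k+r}{k-r+1}$. Thus Theorem 2 implies (3a). The variant uses the following property of pivotal sampling (see [5,7]).

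**Lemma 1** *If $p\in[0,1]^N$ has integer sum, there is a random $\xi\in\{0,1\}^N$ with $\sum_j\xi_j=\sum_jp_j$, $\mathbb E[\xi]=p$, and $\operatorname{var}(\sum_ja_j\xi_j)\le\sum_jp_ja_j^2$ for all $a\in\mathbb R^N$.*

*Proof of Theorem 2* Write $\bar\theta=\tilde{\mathbb E}[\theta]$ and $Z=\sum_j\tilde{\mathbb E}[z_j]$, so that $P=\bar\theta+\rho Z/2$. For $t\le r$, induction gives $\mathbb P[A_t=S]=\tilde{\mathbb E}[u_S]/\binom kt$. Repeated use of (1b) gives
$$\sum_{|S|=t}\tilde{\mathbb E}[u_Sg]=\binom kt\tilde{\mathbb E}[g],\qquad\sum_{|S|=t,\,S\ni j}\tilde{\mathbb E}[u_Sz_j]=\frac tk\binom kt\tilde{\mathbb E}[z_j].$$
Sets of probability zero contribute nonnegative terms when $g$ is $\theta$ or $z_j$. Hence at every step,
$$\mathbb E[\theta^t]\le\bar\theta,\qquad\mathbb E\sum_jz_j^t\le Z,\qquad\mathbb E\sum_{j\notin A_t}z_j^t\le\frac{m_t}kZ.\tag{5}$$

Decompose $\tilde w=\bar w+\Delta$, where $\bar w=\sum_t\lambda_tw^t$ and $\Delta=\sum_t\lambda_t(Y_t-w^t)$. Convexity and (5) give $\mathbb E[\mathcal L(\bar w)]\le\bar\theta$ and $\mathbb E\|\bar w\|_2^2\le Z$.

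The vectors $Y_t-w^t$ are martingale differences, and
$$\mathbb E\|X(Y_t-w^t)\|_2^2\le m_t\,\mathbb E\sum_{j\notin A_t}z_j^t\le\frac{m_t^2Z}k.$$
Therefore $\mathbb E\|X\Delta\|_2^2\le cZ$, where $c:=1/(k\Lambda_s)\le1$. The same argument gives $\mathbb E\|\Delta\|_2^2\le cZ$, so $\mathbb E\|\tilde w\|_2^2\le4Z$.

Our assumptions on the loss imply $(f')^2\le2f$, and hence $\sqrt{\mathcal L(\tilde w)}\le\sqrt{\mathcal L(\bar w)}+\|X\Delta\|_2/\sqrt2$. By the Minkowski and Cauchy–Schwarz inequalities,
$$\mathbb E[\mathcal L(\tilde w)]\le\big(\sqrt{\bar\theta}+\sqrt{cZ/2}\big)^2\le(1+c/\rho)P.$$
The ridge term adds at most $4P$, which proves (4a).

For (4b), stop at $A_r$ and apply Lemma 1 to $(u_j^r)_{j\notin A_r}$. Set $\tilde w_j=w_j^r$ on $A_r$, and $\tilde w_j=\xi_jw_j^r/u_j^r$ elsewhere, with $0/0=0$. Given $A_r$, this vector has mean $w^r$. By smoothness, its expected objective is at most
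$$\theta^r+\frac12\sum_{j\notin A_r}z_j^r+\frac\rho2\sum_jz_j^r.$$
Now apply (5). □

## 4 Designs that attain the gap

Fix $D=r+2\le k-1$ and $s\ge k$. With $p:=D-1$, define
$$\kappa_s:=(k-1)\Big(\frac p{k-p}+\frac{k(s-p)}{(k-p)(k-p-1)}\Big).$$

**Theorem 3** *For every $\epsilon>0$ there are a finite set $V$, a matrix $B$ with columns $(B_v)_{v\in V}$ of norm at most one, and a functional $\tilde{\mathbb E}$ on polynomials of degree at most $D$ in $(u_v)_{v\in V}$, with the following properties.*

*(a) The functional is normalized, vanishes on multiples of $\sum_vu_v-k$, and satisfies (2).*

*(b) $\tilde{\mathbb E}\|Bu\|_2^2\le k^2\epsilon$.*

*(c) Every $s$-sparse $w$ satisfies $\|Bw\|_2^2\ge(\sum_vw_v)^2/\kappa_s-\epsilon\|w\|_2^2$.*

The relaxation therefore behaves as though $k$ of the columns sum to zero, while no sparse combination of total weight $k$ does.

*Proof of (3b) and Corollary 1* For $\tau\in(0,1)$, take $X_v=(\sqrt\tau,\sqrt{1-\tau}\,B_v)$ and $y=(1,0)$. Substituting $w=\alpha u$ in $\tilde{\mathbb E}$ gives a level-$r$ solution. Optimizing over $\alpha$ yields
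$$2P_r^{\rm Las}\le\frac\rho{\rho+\tau k}+O(\epsilon).$$
Now take any $c\in(0,k/\kappa_s]$, and put $a=(1-\tau)c+\rho k/s$. Apply (c) and the inequality $\|w\|_2^2\ge(\sum_vw_v)^2/s$, and then minimize over $\sum_vw_v$. This gives $2P^*(s)\ge\frac a{a+\tau k}-O(\epsilon)$. Letting $\epsilon\to0$,
$$\sup_{X,y}\frac{P^*(s)}{P_r^{\rm Las}}\ \ge\ 1+\frac{a-\rho}\rho\cdot\frac{\tau k}{a+\tau k}.\tag{6}$$

For $s=k$, we have $\kappa_k\le\frac{(k-1)(k+p)}{k-p-1}\le\frac{k(k+r)}{k-r-2}$, so we may take $c=\frac{k-r-2}{k+r}$. Choose $\tau=\sqrt{(1+\rho)/k}$, noting that (3b) is trivial if $\tau\ge\frac12$. Since $a\le1+\rho$, the right side of (6) is at least $1+\frac{1-\tau}{1+\tau}\cdot\frac c\rho$. This proves (3b).

In the setting of Corollary 1, both $\kappa_s/k$ and $k\Lambda_s$ tend to $(\sigma-\beta^2)/(1-\beta)^2$. The claim follows from (4a) and (6), with $\tau=k^{-1/2}$. □

We prove Theorem 3 by building a sequence of graphs, each of which appears to the relaxation to contain a $k$-clique. Their limit is chordal, and the columns $B_v$ encode random colorings.

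### 4.1 Graph lifts that preserve the level

Let $G=(V,E)$ be a finite graph. Let $\mathcal I$ be a family of independent sets that contains all singletons and is closed under taking subsets. Write $u(I)=\sum_{v\in I}u_v$. A *literal* is a variable $u_v$ or a polynomial $1-u(I)$ with $I\in\mathcal I$.

We call $(G,\mathcal I,\tilde{\mathbb E})$ *admissible* if $\tilde{\mathbb E}$ is a normalized functional on polynomials of degree at most $D$ such that:

- $\tilde{\mathbb E}[u_S]=0$ unless $S$ is a clique;
- $\tilde{\mathbb E}[u_S(u(V)-k)]=0$ for $|S|<D$;
- $\tilde{\mathbb E}[\ell_1\cdots\ell_j\,q^2]\ge0$ for all literals $\ell_i$ and polynomials $q$ with $j+2\deg q\le D$.

Adding subsets to a family never harms positivity, because $1-u(J)=(1-u(I))+u(I\setminus J)$ for $J\subseteq I$.

**Lemma 2** *There is an admissible triple $(G_0,\mathcal I_0,\tilde{\mathbb E}_0)$ in which $G_0$ is $k$-partite, its parts belong to $\mathcal I_0$, and it has no clique of size $D+1$.*

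Call $U\subseteq V$ *liftable* if $N(v)\cap U\in\mathcal I$ for all $v\in U$, where $N(v)$ is the neighborhood of $v$. Such a set contains no triangle. Let $\mathbb A=\mathbb F_2^{E(U)}\times\mathbb F_2$, and for an edge $vv'$ inside $U$ put $g_{vv'}=(e_{vv'},0)$.

The *lift* $G'$ of $G$ along $U$ replaces each $v\in U$ by the vertices $(v,m)$ with $m\in\mathbb A$. Let $\pi$ be the projection to $G$. Two vertices of $G'$ are adjacent if their projections are, except that $(v,m)$ and $(v',m')$ must also satisfy $m+m'=g_{vv'}$. Define $\tilde{\mathbb E}'$ to vanish on non-cliques, and for a clique $S$ set
$$\tilde{\mathbb E}'[u_S]=\begin{cases}|\mathbb A|^{-1}\,\tilde{\mathbb E}[u_{\pi S}]&\text{if }\pi S\text{ meets }U,\\ \tilde{\mathbb E}[u_{\pi S}]&\text{otherwise.}\end{cases}$$

If $I,J\in\mathcal I$ are disjoint, then $U=I\cup J$ is liftable. In this case, a *switch* is a map $\phi:\pi^{-1}U\to\mathbb F_2$ that is constant along edges and changes value whenever the last bit of $m$ is changed. It defines the independent set
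$$I_\phi:=\{x\in\pi^{-1}I\mid\phi(x)=0\}\cup\{x\in\pi^{-1}J\mid\phi(x)=1\}.$$

**Lemma 3** *The triple $(G',\mathcal I',\tilde{\mathbb E}')$ is admissible, where $\mathcal I'$ consists of all subsets of preimages of members of $\mathcal I$. When $U=I\cup J$ as above, it remains admissible after all the sets $I_\phi$ and their subsets are added to $\mathcal I'$.*

No degree is lost in Lemma 3, so we can apply it indefinitely. A *task* is a liftable set, or a pair of disjoint members of the current family. To perform a task at a later time, we lift along its preimage, adding the sets $I_\phi$ in the case of a pair. By dovetailing, we obtain admissible triples $(G_t,\mathcal I_t,\tilde{\mathbb E}_t)$ such that every task that arises is performed infinitely often.

Let $V_\infty$ be the inverse limit of the vertex sets. This is the compact metric space of compatible sequences $x=(x_t)$. Join $x$ and $x'$ if $x_t$ and $x'_t$ are adjacent for every $t$. The resulting graph $G_\infty$ has a closed edge set $E_\infty$ and no clique of size $D+1$. Every vertex and edge of $G_t$ lifts to $G_\infty$.

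A graph is *chordal* if it has no induced cycle of length four or more. A vertex set is *convex* if it contains every induced path between two of its vertices. Let $H(S)$ be the union of $S$ and all induced paths between vertices of $S$.

**Lemma 4** *The graph $G_\infty$ is chordal. For each finite $S\subset V_\infty$, the set $H(S)$ is finite and convex.*

The removal of cliques and cycles by covers follows ideas from finite model theory [13,14]. Here the covers must also preserve positivity.

### 4.2 Columns from random colorings

Let $\psi_1,\dots,\psi_k$ be unit vectors with pairwise inner products $-1/(k-1)$. They sum to zero.

**Lemma 5** *Let $H$ be a finite chordal graph with no clique of size $D+1$, and let $c$ be a uniformly random proper $k$-coloring of $H$. Every $s$-sparse $w\in\mathbb R^H$ satisfies*
$$\mathbb E\Big\|\sum_vw_v\psi_{c(v)}\Big\|_2^2\ge\frac{(\sum_vw_v)^2}{\kappa_s}.$$

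A *legal coloring* is a map $c$ from the vertices of some $G_t$ to $[k]\cup\{*\}$ whose $k$ color classes belong to $\mathcal I_t$. We also regard it as a continuous function on $V_\infty$. Put $\psi_*=0$, and let $\mathcal K$ be the convex hull of the kernels $(x,x')\mapsto\langle\psi_{c(x)},\psi_{c(x')}\rangle$ over all legal colorings.

**Lemma 6** *Let $K_*(x,x'):=\mathbb E\langle\psi_{c(x)},\psi_{c(x')}\rangle$, where $c$ is a uniform proper $k$-coloring of a finite convex set containing $x$ and $x'$. This value does not depend on the set. For every finite Borel measure $\mu$ on $V_\infty^2$, the kernel $K_*$ lies in the $L^1(\mu)$-closure of $\mathcal K$.*

With these lemmas in hand, a separation argument produces a finite design.

*Proof of Theorem 3* Let $\Omega$ be the compact disjoint union of $V_\infty^s\times\mathbb S^{s-1}$ and $E_\infty$. For a kernel $K$, define $\Phi_K$ on the two pieces by
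$$\Phi_K(x^1,\dots,x^s,w)=\sum_{i,j}w_iw_jK(x^i,x^j)-\frac{(\sum_iw_i)^2}{\kappa_s},\qquad\Phi_K(x,x')=-K(x,x')-\frac1{k-1}.$$
Lemmas 4 and 5 give $\Phi_{K_*}\ge0$.

Suppose that no $K\in\mathcal K$ has $\Phi_K>-\epsilon$ everywhere. The Hahn–Banach and Riesz theorems then give a probability measure $\nu$ on $\Omega$ with $\int\Phi_K\,d\nu\le-\epsilon$ for all $K\in\mathcal K$. Applying Lemma 6 to the sum of the pair marginals of $\nu$ yields $\int\Phi_{K_*}d\nu\le-\epsilon$, a contradiction.

Hence some $K\in\mathcal K$ has $\Phi_K>-\epsilon$. Being a finite mixture, it is defined on some $G_t$, where it is the Gram matrix of vectors $B_v$ of norm at most one. This gives (c), and $\tilde{\mathbb E}_t$ satisfies (a).

The numbers $\tilde{\mathbb E}_t[u_vu_{v'}]$ with $v\ne v'$ are nonnegative, are supported on edges, and sum to $k(k-1)$. Thus
$$\tilde{\mathbb E}_t\|Bu\|_2^2\le k+k(k-1)\Big(\epsilon-\frac1{k-1}\Big)\le k^2\epsilon.\qquad\square$$

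## 5 Discussion

We have determined how the worst-case gap of the Boolean relaxation decreases with the level. In the weakly regularized limit the constant is exact, and one rounding procedure is optimal for every hierarchy between Examples 1 and 2.

Three questions remain.

1. For fixed $\rho$ and large $k-r$, our bounds on $\Gamma_r-1$ can differ by a factor of about $1+r/k$.
2. The Lasserre relaxation of degree $2t$ without the factors $\chi$ lies between $P^{\rm SA}_{t-1}$ and $P^{\rm Las}_{2t-2}$. For that version, the level needed for a given gap is determined only within a factor of two.
3. The compactness argument gives no explicit bound on the dimension $d$. We do not know whether the same law holds when $d$ is polynomial in $k$.

## 6 Appendix: Proofs

### 6.1 Proof of Lemma 1

We use induction on $N$, discarding integral coordinates. If fractional coordinates remain, then two of them, say $p_1$ and $p_2$, either have sum at most one or are both at least $\frac12$.

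In the first case, merge them into one coordinate of probability $p_1+p_2$. When it is selected, choose $i\in\{1,2\}$ with probability proportional to $p_i$. Give the merged coordinate the coefficient $\bar a=\mathbb E[a_i]$. By the law of total variance, the pair contributes at most $(p_1+p_2)(\bar a^2+\operatorname{var}a_i)=p_1a_1^2+p_2a_2^2$.

In the second case, put $q_i=1-p_i$ and $q=q_1+q_2$, and merge the pair into a coordinate of probability $1-q$. When it is selected, keep both indices. Otherwise, drop index $i$ with probability $q_i/q$ and keep the other. With $\bar a=\sum_iq_ia_i/q$, the pair contributes at most $(1-2q)\bar a^2+\sum_iq_ia_i^2$. This is at most $\sum_ip_ia_i^2$, because $\bar a^2\le\max_ia_i^2$ and $\max\{1-2q,0\}\le1-2q_i$. □

### 6.2 Proof of Lemma 2

Let $M=k4^k$. A *pattern* is a pair $(R,\sigma)$ with $R\subseteq[k]$, $|R|=D+1$ and $\sigma\in[M]^R$. A vertex of part $i$ has a tag in $[M]$. It *holds* each pattern for which $i\in R$ and $\sigma_i$ equals its tag, and it specifies a value in $[D]$ for each pattern that it holds. All such choices are vertices.

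Vertices in different parts are adjacent if their values differ on every pattern that both hold. Any $D+1$ vertices from different parts hold a common pattern, so they do not form a clique. This pigeonhole device is from [13].

For $S\subseteq[k]$ with $|S|\le D$, draw a clique $x_S=(x_i)_{i\in S}$ as follows. Choose independent uniform tags. Then, independently for each pattern, choose a uniform injection from its holders into $[D]$. These laws are consistent under restriction, so they define a functional $\tilde{\mathbb E}_0$ with the first two admissibility properties.

We claim that if $|S\cup T|\le D$, and $h=h(x_S)$ satisfies $\mathbb E[h\mid x_{S\cap T}]=0$, then
$$\|\mathbb E[h\mid x_T]\|_{L^2}^2\le\frac kM\|h\|_{L^2}^2.\tag{7}$$
Condition on $x_{S\cap T}$. The tags of $S\setminus T$ are independent of $x_T$, so we may subtract from $h$ its conditional mean given those tags. Now condition on those tags as well. Then $h$ is a centered function of independent coordinates, one for each pattern.

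The tags of $T\setminus S$ are independent of these coordinates. Given these tags, $x_{T\setminus S}$ depends on the coordinates only through the patterns held in $T\setminus S$. A fixed pattern is held there with probability at most $k/M$. Thus each nonconstant term in the orthogonal Hoeffding decomposition of $h$ survives conditioning on those coordinates with probability at most $k/M$. This proves (7).

Positivity now follows from an approximately orthogonal decomposition, as in [8]. A product $\ell$ of $j$ literals is a nonnegative function of $x_J$ for some $|J|\le j$. Write $\sqrt\ell\,q=\sum_Sh_S(x_S)$, summing over $S\supseteq J$ with $|S\setminus J|\le\deg q$. The union of any two such sets has size at most $D$.

Working from larger sets to smaller ones, move into the lower terms the projection of $h_S$ onto the span of all functions of the smaller sets. This ensures that $\mathbb E[h_S\mid x_{S'}]=0$ whenever $J\subseteq S'\subsetneq S$. By (7),
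$$\tilde{\mathbb E}_0[\ell q^2]\ge\sum_S\|h_S\|^2-2^{-k}\sum_{S\ne T}\|h_S\|\,\|h_T\|\ge0.\qquad\square$$

### 6.3 Proof of Lemma 3

Write $\bar u_v=\sum_{x\in\pi^{-1}v}u_x$. For a clique $S$ of $G'$, the definition gives $\tilde{\mathbb E}'[\bar u_vu_S]=\gamma_S\tilde{\mathbb E}[u_vu_{\pi S}]$, where $\gamma_S=|\mathbb A|^{-1}$ if $\pi S$ meets $U$ and $\gamma_S=1$ otherwise. This proves the cardinality identity. Counting the lifts of a clique also gives $\tilde{\mathbb E}'[h(\bar u)]=\tilde{\mathbb E}[h(u)]$.

It remains to prove that $\tilde{\mathbb E}'[\ell q^2]\ge0$ for a product $\ell$ of literals. It suffices to consider literals of the forms $u_x$, $1-u(\pi^{-1}I')$ with $I'\in\mathcal I$, and $1-u(I_\phi)$. We call the last kind *new*. We compute modulo monomials supported on non-cliques.

*Case 1: $\ell$ contains $u_{(v,m)}$ for some $v\in U$.* Substitute $u_v$ for $u_{(v,m)}$, and $u_{v'}$ for $u_{(v',m+g_{vv'})}$ when $v'\in N(v)\cap U$. Substitute zero for all other variables over $U$. On multiples of $u_{(v,m)}$, the functional $\tilde{\mathbb E}'$ equals $|\mathbb A|^{-1}\tilde{\mathbb E}$ after this substitution.

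Each literal becomes zero or a literal of $G$. For new literals, this holds because $\phi$ is constant on $(v,m)$ and its neighbors. Positivity follows.

*Case 2: $\ell$ is a product of literals of $G$ evaluated at $\bar u$.* For a character $\omega$ of $\mathbb A$, put $f_{v,\omega}=\sum_m\omega(m)u_{(v,m)}$. We have $f_{v,\omega}f_{v,\omega'}=f_{v,\omega\omega'}$. For adjacent $v,v'\in U$,
$$f_{v,\omega}f_{v',\omega'}=\omega'(g_{vv'})f_{v,\omega\omega'}\,\bar u_{v'},$$
and for distinct nonadjacent vertices the product is zero. Hence
$$q=q_0(\bar u)+\sum_{\omega\ne1}\sum_{v\in U}f_{v,\omega}\,q_{v,\omega}(\bar u),$$
with $\deg q_0\le\deg q$ and $\deg q_{v,\omega}\le\deg q-1$.

The functional $\tilde{\mathbb E}'$ is invariant under translations of $\mathbb A$, so distinct characters do not interact. Therefore $\tilde{\mathbb E}'[\ell q^2]=\tilde{\mathbb E}[\ell q_0^2]+\sum_{\omega\ne1}\tilde{\mathbb E}[\ell Q_\omega]$, where
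$$Q_\omega=\sum_{vv'\in E(U)}u_vu_{v'}\big(q_{v,\omega}+\omega(g_{vv'})q_{v',\omega}\big)^2+\sum_{v\in U}u_v\big(1-u(N(v)\cap U)\big)q_{v,\omega}^2.$$
Each term uses two more literals and squares a polynomial of degree at most $\deg q-1$. It is therefore nonnegative under $\tilde{\mathbb E}$.

Cases 1 and 2 prove the first assertion. They prove it equally for the smaller lift in which $\mathbb A$ has no last bit.

*Case 3: $\ell$ has at least two new literals.* Expand the identity
$$1=\Big((1-u(\pi^{-1}I))+\sum_{x\in\pi^{-1}I}u_x\Big)\Big((1-u(\pi^{-1}J))+\sum_{x\in\pi^{-1}J}u_x\Big)$$
into products of two literals. On the indicator vector of a clique, exactly one of these products equals one and the others vanish. That product determines the value, 0 or 1, of every new literal.

Polynomials that agree on all clique indicators agree modulo non-clique monomials. Thus the product of the new literals is a nonnegative combination of products of two old literals, and the first assertion applies.

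*Case 4: $\ell$ has exactly one new literal $1-u(I_\phi)$.* For $b\in\mathbb F_2$, keep the vertices outside $\pi^{-1}U$ and those with $\phi=b$. Since $\phi$ is a switch, forgetting the last bit identifies this graph with the smaller lift. Let $\tilde{\mathbb E}^b$ be its functional, with the deleted variables set to zero.

No edge joins $\phi^{-1}(0)$ to $\phi^{-1}(1)$, so $\tilde{\mathbb E}'=\frac12(\tilde{\mathbb E}^0+\tilde{\mathbb E}^1)$. The new literal equals $1-u(\pi^{-1}I)$ under $\tilde{\mathbb E}^0$, and $1-u(\pi^{-1}J)$ under $\tilde{\mathbb E}^1$. The first assertion, applied to the smaller lift, completes the proof. □

### 6.4 Proof of Lemma 4

*Chordality.* Let $x,x'\in V_\infty$ be distinct and nonadjacent. We first show that $\{x_t,x'_t\}\in\mathcal I_t$ for all large $t$. At some level their images are distinct and nonadjacent. When the corresponding pair of singletons is later treated, say in passing from $G_t$ to $G_{t+1}$, the lifted set has no edges. So there is a switch with $\phi(x_{t+1})=0$ and $\phi(x'_{t+1})=1$, and $I_\phi$ contains both vertices.

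Suppose that $G_\infty$ has an induced cycle $C$ of length at least four. For large $t$, its image is an induced cycle of the same length, and this image is liftable by the preceding paragraph. When that task is performed, the labels $g_{vv'}$ around the image of $C$ are distinct basis vectors. Their sum is nonzero, so this cycle does not lift to the next graph. This is a contradiction.

*Finiteness.* The *type* of a vertex is its part in $G_0$. Higman's lemma [12] states that in any infinite sequence of words over a finite alphabet, some word is a subsequence of a later one. It therefore suffices to prove the following claim.

Let $P=(p_0,\dots,p_m)$ and $Q=(q_0,\dots,q_l)$ be induced paths with the same nonadjacent ends. If there are indices $0=j_0<\dots<j_m=l$ such that $q_{j_i}$ has the type of $p_i$ for each $i$, then $P=Q$.

To prove the claim, recall that the maximal cliques of a finite connected chordal graph can be arranged in a tree so that those containing any given vertex form a subtree [11]. Each leaf contains a vertex that lies in no other maximal clique. Such a vertex is *simplicial*, meaning that its neighbors form a clique.

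In the graph induced on $P\cup Q$, only the two ends can be simplicial. So the tree is a path, and vertices correspond to intervals that meet exactly when the vertices are adjacent. We place $p_0$ at the left end and $p_m$ at the right end. Along either induced path, each interval lies strictly to the right of all those two or more steps earlier. Hence left endpoints are nondecreasing.

Vertices of the same type are equal or have disjoint intervals. Suppose that $q_{j_i}$ lies strictly to the right of $p_i$. Then $q_{j_{i+1}}$ begins after $p_i$ ends, and hence after $p_{i+1}$ begins. So $q_{j_{i+1}}$ lies strictly to the right of $p_{i+1}$. Continuing in this way contradicts $q_l=p_m$.

By symmetry, $q_{j_i}$ cannot lie strictly to the left of $p_i$. Thus $q_{j_i}=p_i$ for all $i$, and $Q=P$ because $Q$ is induced.

*Convexity.* In a finite chordal graph, every nonsimplicial vertex lies on an induced path between two simplicial vertices [10]. Let $Q$ be an induced path with ends in $H(S)$. In the graph induced on $H(S)\cup Q$, every vertex outside $S$ is interior to an induced path, so all simplicial vertices belong to $S$. It follows that $Q\subseteq H(S)$. □

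### 6.5 Proof of Lemma 5

Since $H$ is chordal, its vertices can be ordered so that the earlier neighbors $A(v)$ of each vertex $v$ form a clique. We have $|A(v)|\le p$. A uniform proper coloring is generated by giving each $v$ in turn a uniform color not used on $A(v)$.

Work in the Hilbert space of random vectors, with inner product $\mathbb E\langle\cdot,\cdot\rangle$, and put $Z_v=\psi_{c(v)}$. For a clique $A$, let
$$\bar Z_A:=-\frac1{k-|A|}\sum_{v\in A}Z_v.$$
This is the average of the vectors $\psi_i$ over the colors not used on $A$. The innovation $\xi_v=Z_v-\bar Z_{A(v)}$ is orthogonal to every function of the earlier colors. With $a=|A(v)|$,
$$\|\xi_v\|^2=1-\frac a{(k-1)(k-a)}=\frac{k(k-a-1)}{(k-1)(k-a)}.$$

Let $S$ be the support of $w$. We construct $\zeta$ with $\langle\zeta,Z_v\rangle=1$ for all $v\in S$ and $\|\zeta\|^2\le\kappa_s$. The lemma then follows from Cauchy–Schwarz.

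Begin just after the $p$th vertex of $S$ is colored, or after the last one if $|S|<p$. Extend the colors seen so far on $S$ to a set $R$ of $p$ colors by a fixed rule, and set $\zeta=\frac{k-1}{k-p}\sum_{i\in R}\psi_i$. For every outcome, $\langle\zeta,\psi_i\rangle$ equals one when $i\in R$ and is negative otherwise. Also $\|\zeta\|^2=p(k-1)/(k-p)$.

We now process the remaining vertices. We maintain that $\zeta$ depends only on the processed colors, and that
$$\langle\zeta,Z_v\rangle\le1\quad\text{and}\quad\langle\zeta,\bar Z_A\rangle\le1\tag{8}$$
for all processed vertices $v$ and cliques $A$. These properties hold initially.

Let $v$ be the next vertex, and put $A=A(v)$, $a=|A|$ and $b=\langle\zeta,\bar Z_A\rangle$. Then $\langle\zeta,Z_v\rangle=b$, and (8) gives $-a/(k-a)\le b\le1$. If $v\notin S$, leave $\zeta$ unchanged. If $v\in S$, add $(1-b)\xi_v/\|\xi_v\|^2$ to it. This makes $\langle\zeta,Z_v\rangle=1$, preserves all earlier inner products, and increases $\|\zeta\|^2$ by
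$$\frac{(1-b)^2}{\|\xi_v\|^2}\le\frac{k(k-1)}{(k-a)(k-a-1)}\le\frac{k(k-1)}{(k-p)(k-p-1)}.$$

It remains to check (8) for the new cliques. Since $\bar Z_{A\cup\{v\}}=\bar Z_A-\xi_v/(k-a-1)$, its inner product with $\zeta$ is at most $b$. For $A'\subseteq A$, the vector $\bar Z_{A'\cup\{v\}}$ is a convex combination of $\bar Z_{A\cup\{v\}}$ and the vectors $Z_{v'}$ with $v'\in A\setminus A'$. So (8) persists. There are at most $s-p$ additions, which gives $\|\zeta\|^2\le\kappa_s$. □

### 6.6 Proof of Lemma 6

The proof has three steps.

*(1) A Markov chain on convex sets.* Consider a partial proper coloring of a finite graph $H$. Choose two colors $a,b$ uniformly. On each component of the subgraph colored $a$ or $b$, interchange these colors independently with probability $\frac12$. This is the chain of [22], and we denote its transition operator by $\mathcal T_H$. It is symmetric and has positive holding probabilities.

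If $H$ is chordal with no clique of size $D+1$, the chain is irreducible on full proper colorings. In fact single-vertex recolorings suffice. Remove a simplicial vertex and recolor the rest by induction, moving the removed vertex out of the way before each conflicting move and to its target color at the end. This is possible because it has at most $D-1\le k-2$ neighbors. The chain therefore converges to the uniform law.

For finite convex sets $H\subseteq H'$ in $G_\infty$, the chain on $H'$ restricts to the chain on $H$, because a shortest two-colored path is induced. Starting both chains from the legal coloring $c_0$ by types shows that $K_*$ is well defined.

*(2) Simulating one step by legal colorings.* Fix a legal coloring $c$, two colors $a,b$, and $\delta>0$. Let $U=c^{-1}\{a,b\}$, and let $U_t$ be its image in $G_t$. Take a large $t$ at which $G_{t+1}$ is the lift along $U_t$.

Erase each vertex of $U_t$ independently with probability $\delta$, giving it and its preimages the color $*$. Let $I,J\in\mathcal I_{t+1}$ be the preimages of what remains of the two color classes. Toss an independent fair bit for each component of the subgraph induced on $I\cup J$.

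The pair $(I,J)$ is treated at some later time. On that lift, let $\phi$ be the sum of the tossed bit and the last bit of $m$. Both $\phi$ and $\phi+1$ are switches. Color $I_\phi$ with $a$ and $I_{\phi+1}$ with $b$. This defines a random legal coloring $c_{\delta,t}$ with finitely many outcomes.

Fix a finite convex $H$, and let $x,x'$ lie in different components of $H\cap U$. By convexity, they are not connected in $U$. By compactness, the distance $N_t$ between $x_t$ and $x'_t$ within $U_t$ tends to infinity. We show that erasure separates them at the next level, using the wall structure of mod-2 homology covers (compare [1]).

Write $x_{t+1}=(x_t,m)$ and $x'_{t+1}=(x'_t,m')$, and suppose that a walk in $I\cup J$ joins them. Its projection to $G_t$ uses certain edges an odd number of times. That edge set is the $\mathbb F_2^{E(U_t)}$-part of $m+m'$, so it does not depend on the walk or on the erasures. Its vertices of odd degree are exactly $x_t$ and $x'_t$. It thus contains a path between them, and touches at least $N_t$ vertices. All of these must have escaped erasure. Hence such a walk exists with probability at most $(1-\delta)^{N_t}$.

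Suppose that no vertex of $H$ is erased and that no such pair is joined. Then $\phi$ is constant on each component of $H\cap U$, and takes independent fair values on different components. Averaging over $a,b$, we obtain
$$\limsup_{t\to\infty}\big\|\operatorname{Law}(c_{\delta,t}|_H)-\mathcal T_H\operatorname{Law}(c|_H)\big\|_{\rm TV}\le|H|\,\delta.\tag{9}$$

*(3) Iteration.* Apply (9) with $H=H(\{x,x'\})$, and integrate with respect to $\mu$. The relation $x''\in H(\{x,x'\})$ is $\sigma$-compact with finite sections. So the functions involved, including $K_*$, are Borel by the Lusin–Novikov theorem. By dominated convergence, the integrated error can be made arbitrarily small by choosing first $\delta$ and then $t$.

By linearity, the same holds when $c$ is a random legal coloring with finitely many outcomes. Each $\mathcal T_H$ contracts total variation, so we may iterate. For every $N$, there are thus random legal colorings whose laws on $H$ approximate $\mathcal T_H^N\operatorname{Law}(c_0|_H)$ with arbitrarily small integrated error.

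By Step 1 and dominated convergence, the latter laws approach the uniform laws as $N\to\infty$. The corresponding kernels in $\mathcal K$ therefore approach $K_*$ in $L^1(\mu)$. □
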